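# Full-Matrix Regret without Full-Matrix Updates, for Sparse Stochastic and Two-Sparse Adversarial Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Duchi, Hazan and Singer asked whether the full-matrix version of AdaGrad can be made efficient. We study this question for unconstrained linear prediction with sparse examples and Lipschitz convex losses. In two settings we obtain full-matrix regret bounds, up to polylogarithmic factors, with an amortized time per round that is polylogarithmic in the dimension and the horizon.

In the first setting the examples are i.i.d. with at most $s$ active binary features, and the losses are adversarial. In expected time $\tilde O(s^2)$ per round we attain AdaGrad's bound in expectation, with the gradient matrix replaced by the expected outer product matrix of the examples. In the second setting the examples are adversarial, have at most two non-zero entries, and are seen before predicting. In polylogarithmic time per round we attain, with high probability, the optimally tuned bound for the actual gradient matrix. For curved losses and bounded predictions we attain expected regret $\tilde O(d)$ in dimension $d$. Adversarial examples with three or more non-zero entries remain open.

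## 1 Introduction

High-dimensional learning is often feasible only because each example involves a few features, so that an update touches a few weights. The diagonal version of AdaGrad (Duchi et al., 2010; McMahan and Streeter, 2010) preserves this economy, but it cannot exploit correlations between features. The full-matrix version can, at the price of the square root of a $d\times d$ matrix on every round. Duchi et al. close by asking whether full matrices can be used efficiently, possibly through a different algorithm. On sparse data the standard is demanding, since even $O(d)$ time per round is far more than the diagonal method spends.

We give algorithms that meet this standard in two settings, and neither assumes a low-rank structure or a long horizon. The first learns slowly in the directions that the data rarely probes. The second writes each example as a combination of a few earlier ones and learns the predictions for those.

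### 1.1 The Full-Matrix Bound

On each of $T\ge2$ rounds the learner receives $z_t\in\mathbb R^d$ with $\|z_t\|\le1$, predicts $p_t\in\mathbb R$, and receives a convex 1-Lipschitz loss $\ell_t$. Its regret against $u\in\mathbb R^d$ is
$$R_T(u)=\sum_{t=1}^T\big[\ell_t(p_t)-\ell_t(\langle z_t,u\rangle)\big].$$
Let $\gamma_t\in\partial\ell_t(p_t)$, $g_t=\gamma_tz_t$ and $G_t=\sum_{\tau\le t}g_\tau g_\tau^\top$, and write $G=G_T$. The primal-dual analysis of Duchi et al. (their Corollary 2 and Lemmas 9 and 11) shows that full-matrix AdaGrad with stepsize $\eta$ satisfies
$$R_T(u)=O\Big(\frac1\eta\,u^\top(I+G)^{1/2}u+\eta\operatorname{tr}G^{1/2}\Big).\tag{1}$$
This is our target. Relaxing $u^\top G^{1/2}u$ to $\|u\|^2\operatorname{tr}G^{1/2}$ gives a bound that a scalar stepsize already achieves (see Cutkosky, 2020). The next result is a special case of Theorem 7.

**Corollary 1.** *Let the $z_t$ be i.i.d. with at most $s$ non-zero entries, each equal to $\pm s^{-1/2}$, and let $\Sigma=\mathbb Ez_tz_t^\top$. For arbitrary losses, Algorithm 1 runs in expected total time $\tilde O(s^2T)$, and for every fixed $u$,*
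$$\mathbb ER_T(u)=\tilde O\Big(\frac1\eta\,u^\top(I+T\Sigma)^{1/2}u+\eta\big(1+\operatorname{tr}(T\Sigma)^{1/2}\big)\Big).\tag{2}$$

Here $T\Sigma$ is the a priori upper bound on $\mathbb EG$, and it equals $\mathbb EG$ when $|\gamma_t|=1$. Up to logarithms, a round costs as much as writing down $g_tg_t^\top$.

### 1.2 Improvement and a Motivating Example

Suppose that $d$ players are divided into chains of length $h\ge2$, unknown to the learner. Each round compares a random pair $i,j$ of neighbors in a chain, so $z_t=(e_i-e_j)/\sqrt2$. Let $|\gamma_t|=1$, as for the absolute loss, let $u_i$ be the position of player $i$ in its chain, and let $T=dh^2$.

The best diagonal proximal function in hindsight gives the bound $\sum_i|u_i|\sqrt{G_{ii}}$. This is of order $T$, so it is vacuous. On the other hand, $\|u\|^2\le T$, $u^\top(T\Sigma)u\le T$ and $\operatorname{tr}(T\Sigma)^{1/2}\le\sqrt{dT}$. With a tuned stepsize, Eq. (2) therefore gives $\tilde O(d^{1/4}T^{3/4})$. Theorem 13 below gives $\tilde O(\sqrt{dT})$ even if an adversary schedules the games. For the logistic loss, which is the Bradley–Terry model of paired comparisons, Theorem 14 gives $\tilde O(d)$. Each method takes polylogarithmic amortized time per game.

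### 1.3 Framework and Outline of Results

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|v\|_M^2=v^\top Mv$. A vector is $s$-sparse if it has at most $s$ non-zero entries. The horizon is known. The notation $\tilde O$ hides fixed powers of $\log(dT)$, and of $\log(2/\delta)$ and $\log(2D)$ where those parameters occur. We count real arithmetic operations, elementary functions, random variates and evaluations of $\gamma_t$ at unit cost. Sparse vectors are kept in balanced search trees.

We prove three results.

* **Theorem 7** gives Eq. (2) for i.i.d. $s$-sparse examples whose non-zero entries have magnitude at least $\rho$. The expected amortized time per round is $\tilde O(s^{3/2}/\rho)$, and the algorithm maintains an explicit weight vector.
* **Theorem 13** treats adversarial 2-sparse examples with arbitrary real entries. With high probability it matches, up to logarithms, the optimally tuned bound of every proximal matrix $(I+G)^a$, $0\le a\le1$.
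* **Theorem 14** gives expected regret $\tilde O(d)$ on such examples, for curved losses and a fixed comparator with bounded predictions.

The last two algorithms take amortized time $\tilde O(1)$ per round. They read $z_t$ before predicting and do not maintain a weight vector.

### 1.4 Related Work

Most efficient substitutes for full-matrix methods keep a low-rank summary of the gradients (Luo et al., 2016; Agarwal et al., 2019; Feinberg et al., 2023; Yang et al., 2026). Luo et al. also give sparse updates. The regret bounds for such sketches depend on the spectrum that is discarded, and Lemma 3 shows that sparse data with many frequent features cannot have low effective rank. Cutkosky and Sarlos (2019) obtain full-matrix bounds on favorable sequences in $O(d)$ time per round.

Optimally tuned full-matrix bounds are due to Cutkosky and Orabona (2018) and Cutkosky (2020). Regret $O(d\log T)$ for curved losses is attained by the Online Newton Step (Hazan et al., 2007). These methods maintain $d\times d$ matrices. We know of no earlier method that attains such bounds, in either of our settings and at all horizons, in time polylogarithmic in $d$.

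We use several existing ideas. Adding the predictions of separate learners follows Cutkosky (2019). Section 3 uses mini-batches (Dekel et al., 2012), leverage score sampling (Spielman and Srivastava, 2011) along a decreasing regularizer (Kapralov et al., 2014), and the combination of such sampling with acceleration (Agarwal et al., 2020).

Section 4 is in the spirit of combinatorial Laplacian solvers (Kelner et al., 2013). It draws on online row sampling (Cohen et al., 2016), bundles of spanners (Koutis and Xu, 2016) and matrix power potentials (Lee and Sun, 2015). Lemma 8 is a simple instance of superclustering with doubly exponential thresholds (compare Elkin and Peleg, 2004; Forster et al., 2023).

## 2 Splitting the Proximal Function by Scale

We never form a matrix root. Instead we run one learner for each of several scales $\lambda$ and predict $p_t=\sum_\lambda p_t^\lambda$. By convexity, every decomposition $u=\sum_\lambda u_\lambda$ gives
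$$R_T(u)\le\sum_\lambda\sum_t\gamma_t\big(p_t^\lambda-\langle z_t,u_\lambda\rangle\big).\tag{3}$$

For $\lambda_0\ge1$, let $\mathcal S(\lambda_0,n)$ consist of $\lambda_0,2\lambda_0,4\lambda_0,\dots$, up to and including the first term that is at least $n$. Given $0\preceq\Gamma\preceq nI$, define
$$d_\lambda=\operatorname{tr}\Gamma(\Gamma+\lambda I)^{-1}.$$
Let $u_\lambda$ be the projection of $u$ on the eigenvectors of $\Gamma$ with eigenvalues in $(\lambda/2,\lambda]$, or in $[0,\lambda_0]$ when $\lambda=\lambda_0$.

**Lemma 2.** *Let $a\in[0,1]$ and $H=(I+\Gamma)^a$. Then*
$$\sum_\lambda\lambda^{a-1}\|u_\lambda\|^2_{\Gamma+\lambda I}\le4\lambda_0\|u\|_H^2,\qquad\lambda^{1-a}d_\lambda\le\operatorname{tr}\Gamma H^{-1}.$$
*If $u_\lambda\ne0$, then also $\lambda^{1-a}\le\lambda_0+3\operatorname{tr}\Gamma H^{-1}$.*

**Proof:** Each term of the sum is at most $2\lambda^a\|u_\lambda\|^2$, and $\lambda\le2\lambda_0(1+\sigma)$ for every eigenvalue $\sigma$ assigned to $\lambda$. This gives the first claim. The second follows from $\lambda^{1-a}\sigma/(\sigma+\lambda)\le\sigma/(1+\sigma)^a$. If $\lambda>\lambda_0$ and $u_\lambda\neq0$, some eigenvalue exceeds $\lambda/2$. Then $d_\lambda\ge1/3$, and the third claim follows from the second. ∎

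Sparsity ties these spectral quantities to the diagonal.

**Lemma 3.** *Let $\Gamma$ be a non-negative combination, or an expectation, of matrices $zz^\top$ with $z$ $s$-sparse. Then $\Gamma\preceq s\operatorname{diag}(\Gamma)$, and*
$$\sum_i\sqrt{\Gamma_{ii}}\le\sqrt s\operatorname{tr}\Gamma^{1/2},\qquad\sum_i\min\{1,\Gamma_{ii}/\lambda\}\le(s+1)d_\lambda.$$

**Proof:** Cauchy–Schwarz gives $\langle z,v\rangle^2\le s\sum_iz_i^2v_i^2$, which is the first claim. For $a\in\{1/2,1\}$, operator monotonicity now gives
$$\operatorname{tr}\Gamma(\Gamma+\lambda I)^{-a}\ge\sum_i\Gamma_{ii}(s\Gamma_{ii}+\lambda)^{-a}.$$
Take $a=1/2$ and $\lambda\to0$ for the second claim, and $a=1$ for the third. ∎

## 3 Stochastic Examples of Any Sparsity

In this section each $z_t$ is drawn from a fixed unknown distribution, independently of everything that precedes it. It is $s$-sparse, and its non-zero entries have magnitude at least $\rho\in(0,1]$. The loss $\ell_t$ may depend on the past, on $z_t$ and on $p_t$. Put $k=\sqrt s/\rho$ and $\lambda_0=C\ln(dT)$, where $C$ is a large absolute constant.

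The square root looks like the expensive part of AdaGrad, but here it is what makes a fast algorithm possible. At scale $\lambda$, the bound (2) tolerates a delay of about $\operatorname{tr}(T\Sigma)^{1/2}/\sqrt\lambda$ rounds between updates. An accelerated solver computes an update in about $k$ times that many sparse steps. The work per round is therefore the same at every scale.

We use two published results.

*Matrix Chernoff bound (Tropp, 2012).* Let $Y=Y_0+\sum_iX_i$ be $d\times d$, with $Y_0\succeq0$ fixed, $\mathbb EY\succ0$, and independent $X_i$ satisfying $0\preceq X_i\preceq\mathbb EY/\lambda_0$. Then $\frac12\mathbb EY\preceq Y\preceq\frac32\mathbb EY$ except with probability $2de^{-\lambda_0/10}$. This form follows by whitening and by splitting $Y_0$ into small summands.

*Accelerated coordinate descent (Allen-Zhu et al., 2016).* If a function is $\lambda$-strongly convex and $L_i$-smooth in coordinate $i$, then $O(\sum_i\sqrt{L_i/\lambda}\,\log(2/\epsilon))$ coordinate steps reduce its expected suboptimality by the factor $\epsilon$. For the quadratic below, a step takes $O(s)$ table operations and one sample, by the change of variables of Lee and Sidford (2013).

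**Lemma 4.** *Let $A$ have $s$-sparse rows $a_i$, let $\lambda\ge1$, and put*
$$M=\lambda I+A^\top A,\qquad W=\sum_i\sqrt{1+\|a_i\|^2/\lambda}.$$
*Given $v$, we can compute $w$ with $\mathbb E\|w-M^{-1}v\|_M^2\le\epsilon\|v\|^2$ in time $O(\operatorname{nnz}(v)+sW)$, up to logarithmic factors in $d$, $W$ and $1/\epsilon$.*

**Proof:** If $A$ is empty, return $v/\lambda$. Otherwise let $Q=AA^\top+\lambda I$ and $\alpha^*=Q^{-1}Av$. Then $M^{-1}v=(v-A^\top\alpha^*)/\lambda$ and $\|\alpha^*\|_Q\le\|v\|$. Minimizing $\frac12\|\alpha\|_Q^2-\langle Av,\alpha\rangle$ from zero gives $\mathbb E\|\alpha-\alpha^*\|_Q^2\le\epsilon\|v\|^2/W^2$ after $O(W\log(2W/\epsilon))$ steps. Return $w=(v-A^\top\alpha)/\lambda$. Since $AMA^\top=AA^\top Q$,
$$\|w-M^{-1}v\|_M^2\le\lambda^{-2}\|A\|^2\|\alpha-\alpha^*\|_Q^2\le W^2\|\alpha-\alpha^*\|_Q^2.\qquad∎$$

For the next two lemmas fix $n\le T$, and let $\Gamma=n\Sigma$ and $C_\lambda=\Gamma+\lambda I$. Given $A_\lambda$, define $M_\lambda$ and $W_\lambda$ as in Lemma 4.

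**Lemma 5.** *From $z_1,\dots,z_n$, in expected time $\tilde O(sn)$, we can construct matrices $A_\lambda$, $\lambda\in\mathcal S(\lambda_0,n)$, with $s$-sparse rows and $W_\lambda\le n\sqrt{n+2}$. There is an event $\mathcal E$ of probability at least $1-T^{-2}$ on which $\frac14C_\lambda\preceq M_\lambda\preceq\frac94C_\lambda$ for all $\lambda$, and*
$$\mathbb E\big[1_{\mathcal E}\sqrt\lambda\,W_\lambda\big]=O\big(\lambda_0k\operatorname{tr}\Gamma^{1/2}\big).$$

**Proof:** Let $\hat C_\lambda=\lambda I+\sum_{i\le n}z_iz_i^\top$. The Chernoff bound gives $\frac12C_\lambda\preceq\hat C_\lambda\preceq\frac32C_\lambda$ with high probability. Working downward from the largest scale, we arrange that
$$\tfrac12\hat C_\lambda\preceq M_\lambda\preceq\tfrac32\hat C_\lambda.\tag{4}$$
At the largest scale the empty matrix will do, because $\lambda\ge n$.

Suppose that Eq. (4) holds at $2\lambda$, and let $\tau_i=z_i^\top\hat C_\lambda^{-1}z_i$. Then $z_i^\top M_{2\lambda}^{-1}z_i\in[\tau_i/3,2\tau_i]$. Restrict attention to the at most $sn$ coordinates that occur in the sample. Draw $r=\lceil\lambda_0\rceil$ vectors $v=A_{2\lambda}^\top\xi+\sqrt{2\lambda}\,\xi'$, with $\xi,\xi'$ standard Gaussian, so that $M_{2\lambda}^{-1}v\sim N(0,M_{2\lambda}^{-1})$. Solve for each by Lemma 4, taking $\epsilon$ to be a small inverse polynomial in $dT$. By Markov's inequality, all errors are at most $1/10$ in the $M_{2\lambda}$-norm with high probability.

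Let $\sigma_i$ be the average of $\langle z_i,w\rangle^2$ over the $r$ solutions. A variable $\chi_r^2/r$ lies in $[1/2,2]$ except with probability $2e^{-r/16}$. Allowing for the errors, $\sigma_i$ is within a factor 3 of $z_i^\top M_{2\lambda}^{-1}z_i$. Hence
$$\tilde\tau_i=\max\{9\sigma_i,\ \|z_i\|^2/(n+\lambda)\}\in[\tau_i,54\tau_i].$$
Include the row $z_i/\sqrt{\pi_i}$ in $A_\lambda$ independently with probability $\pi_i=\min\{1,\lambda_0\tilde\tau_i\}$. The Chernoff bound gives Eq. (4) at $\lambda$.

Let $\mathcal E$ be the event that all these estimates hold. For large $C$, a union bound gives $\mathbb P(\mathcal E)\ge1-T^{-2}$. Whether or not $\mathcal E$ holds, every row has squared norm at most $n+\lambda$, and $\mathbb EW_\lambda\le2n$. This gives the deterministic bound on $W_\lambda$ and the running time.

If the estimates preceding the sampling at $\lambda$ hold, then $\pi_i\le108\lambda_0\|z_i\|^2_{C_\lambda^{-1}}$. The conditional mean of $W_\lambda$ is at most $\sum_i(\pi_i+\sqrt{\pi_i/\lambda})$. Therefore
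$$\mathbb E\big[1_{\mathcal E}\sqrt\lambda\,W_\lambda\big]\le108\lambda_0\sqrt\lambda\,d_\lambda+\sqrt{108\lambda_0}\;n\,\mathbb E\|z\|_{C_\lambda^{-1}}.\tag{5}$$
Lemma 2 gives $\sqrt\lambda\,d_\lambda\le\operatorname{tr}\Gamma^{1/2}$, so it remains to bound the last term.

For $j\in\mathbb Z$, let $I_j=\{i:\Gamma_{ii}\ge2^j\}$, and let $E_j$ be the event that $z\neq0$ and $\min_{i\in\operatorname{supp}z}\Gamma_{ii}\in[2^j,2^{j+1})$. Since $\Gamma_{ii}\ge n\rho^2\,\mathbb P(i\in\operatorname{supp}z)$, we have $n\mathbb P(E_j)\le2^{j+1}|I_j|/\rho^2$. The matrix $n\mathbb E[1_{E_j}zz^\top]$ is dominated by $C_\lambda$ and has rank at most $|I_j|$, so $n\mathbb E[1_{E_j}\|z\|^2_{C_\lambda^{-1}}]\le|I_j|$. Cauchy–Schwarz on each $E_j$, a geometric sum and Lemma 3 give
$$n\,\mathbb E\|z\|_{C_\lambda^{-1}}\le\frac{\sqrt2}\rho\sum_j2^{j/2}|I_j|\le\frac5\rho\sum_i\sqrt{\Gamma_{ii}}\le5k\operatorname{tr}\Gamma^{1/2}.$$
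Substituting in Eq. (5) completes the proof. ∎

The next lemma shows that the delay adds to the effective dimension instead of multiplying it.

**Lemma 6.** *Divide at most $n$ consecutive rounds into batches of length at most $N$, fixed before these rounds begin, and let $\theta_b$ be the sum of the gradients in batch $b$. Conditionally on the past,*
$$\mathbb E\sum_b\|\theta_b\|^2_{C_\lambda^{-1}}\le2N+2d_\lambda.$$
*If $N=1$, the bound is $d_\lambda$.*

**Proof:** Let $\mu_t$ be the mean of $g_t$ given everything before $z_t$. For every $v$,
$$\langle\mu_t,v\rangle\le\mathbb E|\langle z,v\rangle|\le\|v\|_{C_\lambda}/\sqrt n,$$
so $\|\mu_t\|^2_{C_\lambda^{-1}}\le1/n$. Also, $\|g_t\|^2_{C_\lambda^{-1}}$ has conditional mean at most $d_\lambda/n$, which settles the case $N=1$. The vectors $g_t-\mu_t$ are martingale differences. Thus a batch of length $l$ contributes at most $2l^2/n+2ld_\lambda/n$, and we sum over batches. ∎

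> **Algorithm 1: Delayed updates at several scales**
>
> Input: $\eta>0$, $s$, $\rho$. Predict $0$ on round 1. For each $n=1,2,4,\dots$ less than $T$:
>
> 1. Build the matrices of Lemma 5. Set $N_\lambda=\max\{1,\lceil W_\lambda/k\rceil\}$ and $x^\lambda=\theta^\lambda=0$.
> 2. For $t=n+1,\dots,\min\{2n,T\}$:
>    * Predict $\langle z_t,x_t\rangle$, where $x_t=\sum_\lambda x^\lambda$. Add $g_t$ to every $\theta^\lambda$.
>    * For each $\lambda$ such that $N_\lambda$ divides $t-n$, compute $w\approx M_\lambda^{-1}\theta^\lambda$ by Lemma 4 with $\epsilon=T^{-6}$. Set $x^\lambda\leftarrow x^\lambda-\eta\sqrt\lambda\,w$ and $\theta^\lambda\leftarrow0$.

**Theorem 7.** *For i.i.d. $s$-sparse examples whose non-zero entries have magnitude at least $\rho$, Algorithm 1 runs in expected total time $\tilde O(Ts^{3/2}/\rho)$ and satisfies Eq. (2) for every fixed $u$.*

**Proof:** An update at scale $\lambda$ takes time $\tilde O(sN_\lambda+sW_\lambda)=\tilde O(skN_\lambda)$ and occurs once in $N_\lambda$ rounds. Together with Lemma 5, this gives the running time.

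Fix an epoch $n$ and decompose $u$ according to $\Gamma=n\Sigma$. Let $\bar x_b$ be the value that $x^\lambda$ would have in batch $b$ if the same gradients were processed with exact solves. Each actual update has expected Euclidean error at most $\eta T^{-2}$. Replacing $x^\lambda$ by $\bar x_b$ in Eq. (3) therefore changes the expectation by at most $\eta$ per scale. Expanding $\|\bar x_{b+1}-u_\lambda\|^2_{M_\lambda}$ and telescoping gives
$$\sum_b\langle\theta_b,\bar x_b-u_\lambda\rangle\le\frac{\|u_\lambda\|^2_{M_\lambda}}{2\eta\sqrt\lambda}+\frac{\eta\sqrt\lambda}2\sum_b\|\theta_b\|^2_{M_\lambda^{-1}}.$$

On $\mathcal E$ we may replace $M_\lambda$ by $C_\lambda$ at the cost of a constant. By Lemma 2 with $a=1/2$, the first terms then sum to $O(\lambda_0u^\top(I+\Gamma)^{1/2}u/\eta)$. Either $N_\lambda=1$ or $N_\lambda\le2W_\lambda/k$. By Lemma 6, the second term has conditional mean
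$$O\big(\eta\sqrt\lambda\,(d_\lambda+W_\lambda/k)\big).$$
By Lemmas 2 and 5, its contribution to the expectation is $O(\eta\lambda_0\operatorname{tr}\Gamma^{1/2})$.

Outside $\mathcal E$ we use $\|\bar x_b\|\le\eta T$. That event contributes at most $\eta+\|u\|$ per scale, and round 1 contributes at most $\|u\|$. Both are absorbed because $\|u\|\le\|u\|^2/\eta+\eta$. There are $O(\log T)$ scales and epochs, and $n\Sigma\preceq T\Sigma$, so Eq. (2) follows. ∎

Corollary 1 is the case $\rho=s^{-1/2}$.

## 4 Adversarial Two-Sparse Examples

Lemma 6 relies on randomness in the examples, so against an adversary we update on every round. Both $z_t$ and $\ell_t$ may now depend on the whole past, including the learner's past random choices.

We keep a dictionary of vectors $\phi_e$, called atoms, consisting of the unit vectors and a sample of past examples. If $z_t=\sum_eF_e\phi_e$ with few terms, we can predict $\langle z_t,u\rangle$ from estimates of the few numbers $\langle\phi_e,u\rangle$. We first show how to find such representations, and then how to sample the dictionary.

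### 4.1 Short Representations

Let $m=2\lceil2+\log_2T\rceil^3$.

**Lemma 8.** *There is a deterministic structure that stores up to $T$ edges of a graph, with the following properties. A query on two distinct nodes either returns a path of at most $m$ stored edges between them, or fails. After a failure, the edge joining the two nodes may be inserted. If the stored edges touch $N$ nodes, there are at most $mN$ of them. Each operation takes amortized time $\tilde O(1)$.*

**Proof:** We keep sets $V_0\supseteq V_1\supseteq\cdots$, where $V_0$ holds the nodes touched so far. At level $i$, a member of $V_i$ has a list of *links* to other members of $V_i$. Each link is a stored walk of length at most $5^i$. A member may also have a *parent* in $V_{i+1}$, reached by a stored walk of length at most $2\cdot5^i$, and an *owner* in $V_{i+1}$, joined to it by a link. None of these is ever changed once assigned. Thus a node reaches its ancestor at level $i$ in at most $(5^i-1)/2$ steps.

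A query starts at level 0 with the two given nodes $x,y$. If $x=y$ or a link joins them, it concatenates the relevant walks and erases loops. Otherwise, if both have parents, it moves to the parents. Otherwise it fails.

Suppose that we insert an edge after a failure at level $i$, and that $x$ is without a parent. The new edge and the two ancestor walks form a walk from $x$ to $y$ of length at most $5^i$. We add it to the list of $x$. If that list now has $2^{2^i}$ links, which necessarily have distinct endpoints, we scan it.

* If some endpoint has an owner, that owner becomes the parent of $x$.
* Otherwise $x$ enters $V_{i+1}$, becomes its own parent, and becomes the owner of all $2^{2^i}$ endpoints.

Each member of $V_i$ is owned at most once, so $|V_{i+1}|\le|V_i|/2^{2^i}$ and $|V_i|\le2N/2^{2^i}$. Level $i$ therefore has at most $2N$ links, and it is non-empty only if $2^i\le1+\log_2N\le2+\log_2T$. Every stored edge creates one link, so there are at most $mN$ edges. A returned path has length less than $2\cdot5^i\le m$. Each list is scanned at most once, which gives the amortized time. ∎

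A general 2-sparse vector has entries of unequal size, so cancellation along a path leaves a remainder. The next lemma controls both the coefficients and this remainder.

**Lemma 9.** *For $\epsilon\in(0,1/2]$ there is a deterministic structure, a* router, *that stores up to $T$ two-sparse vectors $\phi_e$ of norm at most one. Given another such vector $z$, it either fails or returns*
$$z=\sum_ef_e\phi_e+r,\qquad\|f\|^2\le\kappa,\quad\|r\|\le\epsilon,$$
*where $f$ and $r$ are $\kappa$-sparse. After a failure, $z$ may be inserted. If the inserted vectors use $n$ coordinates in all, there are at most $\kappa n$ of them. Here $\kappa\ge1$ is polylogarithmic in $T/\epsilon$, and each operation takes amortized time $\tilde O(\kappa)$.*

**Proof:** Let $\epsilon'=\epsilon/(25m)$, and let a bar denote deletion of the entries of magnitude below $\epsilon'$. Associate an entry $a$ in coordinate $i$ with the node $(i,\lfloor m\ln|a|\rfloor)$. Entries with the same node have magnitudes within a factor $e^{1/m}$, and each coordinate has at most $m\ln(1/\epsilon')+2$ nodes. A vector with two surviving entries is an edge, and we keep such edges in the structure of Lemma 8.

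*Reducing to one coordinate.* If $\bar z=ae_i+be_j$ with $a,b\ne0$, query its two nodes. If the query fails, the router fails, and an insertion stores the edge. Otherwise follow the returned path from the node of $a$. Subtract a multiple of the first edge's vector to cancel $ae_i$. Then subtract a multiple of the second to cancel the entry just introduced, and so on. By induction the $l$th multiplier has magnitude at most $e^{l/m}\le e$. The path ends in coordinate $j$, so
$$\bar z-\sum_ef_e\bar\phi_e=\beta e_j,\qquad|\beta|<4.\tag{6}$$
If $\bar z$ has fewer than two non-zero entries, Eq. (6) holds with $f=0$.

*Removing the last coordinate.* For each $j$ we keep at most one identity $\beta_je_j=\sum_ef_e^j\bar\phi_e$. If $|\beta|<\epsilon'$, return $f$. If the identity exists and $|\beta|\le2|\beta_j|$, return $f+(\beta/\beta_j)f^j$. Otherwise fail. An insertion in this case stores $z$ and makes Eq. (6) the new identity for $j$.

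The returned vector has at most $2m+1$ non-zero entries, Euclidean norm at most $11\sqrt m$, and $\ell_1$-norm at most $11m$. Restoring the deleted entries gives an $O(m)$-sparse remainder with $\|r\|\le(3+22m)\epsilon'\le\epsilon$.

By Lemma 8 there are at most $mn(m\ln(1/\epsilon')+2)$ insertions of the first kind. Each insertion of the second kind creates $\beta_j$ or more than doubles its magnitude, which stays in $[\epsilon',4]$. There are therefore at most $n(1+\log_2(4/\epsilon'))$ of these. Take $\kappa$ large enough to cover all of these bounds. ∎

### 4.2 A Sampled Dictionary

A *ladder* with parameters $\lambda>0$ and $b\ge1$ is a sequence of routers with increasing weights. Put
$$w_1=\lambda,\qquad c_j=w_j/b,\qquad w_{j+1}=w_j+c_j,$$
and let $J\ge0$ be least with $w_{J+1}\ge T$. Routers $1,\dots,J$ use $\epsilon^2=\min\{\lambda,1\}/(4T)$. Let $K=\kappa+4$.

The atoms are the unit vectors, with weight $\lambda$, and the vectors stored in each router $j$, with weight $c_j$. Write $c(e)$ for the weight of atom $e$, and let
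$$S=\sum_ec(e)\phi_e\phi_e^\top.$$

Given $z_t$, let $j$ be the first router that fails, or $J+1$ if none does. Average the representations found so far:
$$z_t=\frac\lambda{w_j}z_t+\sum_{l<j}\frac{c_l}{w_j}\Big(\sum_ef_e^l\phi_e+r^l\Big).$$
Expanding $z_t$ and the $r^l$ on the right in unit vectors gives $z_t=\sum_eF_{t,e}\phi_e$. Its *cost* is $\omega_t=\sum_eF_{t,e}^2/c(e)$. Once $\gamma_t$ is known, insert $z_t$ into router $j$ with probability $\pi_t=\min\{1,\gamma_t^2/c_j\}$. If $j=J+1$, set $\pi_t=0$.

**Lemma 10.** *Before the insertion, $z_t^\top S^{-1}z_t\le\omega_t\le K/w_j$. If $j=J+1$ or $\gamma_t^2\le c_j$, then*
$$\gamma_t^2\omega_t\le K\pi_t/b+K/T.$$
*If the inputs use $n$ coordinates in all, there are at most $J\kappa n$ insertions.*

**Proof:** Cauchy–Schwarz gives $\langle z_t,v\rangle^2\le\omega_t\|v\|_S^2$ for all $v$, which is the first inequality. The stored atoms contribute at most $\sum_{l<j}c_l\kappa/w_j^2\le\kappa/w_j$ to the cost. The unit vectors contribute at most $2\lambda/w_j^2+2\epsilon^2/\lambda\le4/w_j$, because $w_j\le\max\{\lambda,2T\}$. The displayed bound follows from $w_j=bc_j$ and $w_{J+1}\ge T$. The last claim is Lemma 9. ∎

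Thus a costly example is likely to be inserted, and insertions are scarce. We also need the weighted sample not to overstate any direction.

**Lemma 11.** *Let $b=qK$, where $q\ge\ln((d+T)/\delta')$ is a positive integer. With probability at least $1-2\delta'$, after $T$ rounds,*
$$S\preceq e^2\Big(\lambda I+\sum_t\gamma_t^2z_tz_t^\top\Big),\qquad\sum_t\pi_t\le2\big(N_{\rm ins}+\ln(1/\delta')\big),$$
*where $N_{\rm ins}$ is the number of insertions.*

**Proof:** Let $P_t=\lambda I+\sum_{\tau\le t}\gamma_\tau^2z_\tau z_\tau^\top$, let $S_t$ be $S$ after round $t$, and let $\Phi(P,S)=\operatorname{tr}\big[(P^{-1}S)^q\big]$. Condition on everything before the insertion coin of round $t$. Put $Y=P_t^{-1/2}S_{t-1}P_t^{-1/2}$ and $v=\gamma_tP_t^{-1/2}z_t$, so that $\|v\|\le1$. The function $\Phi$ is convex in $P$, and its tangent at $P_t$ gives
$$\Phi(P_t,S_{t-1})\le\Phi(P_{t-1},S_{t-1})-q\,v^\top Y^qv.\tag{7}$$

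An insertion adds $xx^\top$ to $Y$, where $x=\sqrt{c_j}\,P_t^{-1/2}z_t$. Write $\mu_a=x^\top Y^ax$. Lemma 10 gives $\mu_{-1}\le c_jK/w_j=1/q$. Chebyshev's association inequality, applied in the eigenbasis of $Y$, gives $\mu_a\mu_{a'}\le\mu_{-1}\mu_{a+a'+1}$ for $a,a'\ge0$. Hence each term in the expansion of $x^\top(Y+xx^\top)^{q-1}x$ that contains $l$ factors $xx^\top$ is at most $q^{-l}\mu_{q-1}$. By convexity of the trace power,
$$\operatorname{tr}(Y+xx^\top)^q-\operatorname{tr}Y^q\le q\,x^\top(Y+xx^\top)^{q-1}x\le eq\,x^\top Y^{q-1}x.$$

Since $\pi_txx^\top\preceq vv^\top$, this and Eq. (7) bound the expected change in $\Phi$ by
$$q\,v^\top(eY^{q-1}-Y^q)v\le q\max_{y\ge0}(ey^{q-1}-y^q)\le e^q.$$
So $\mathbb E\Phi(P_T,S_T)\le e^q(d+T)$. By Markov's inequality, $\Phi(P_T,S_T)\le e^{2q}$ with probability at least $1-\delta'$, which gives the first claim.

For the second, $\exp\big((1-1/e)\sum_t\pi_t-N_{\rm ins}\big)$ is the final value of a supermartingale that starts at one. Apply Markov's inequality again. ∎

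### 4.3 The Regret Bound

To learn the values of the atoms we use the direction and magnitude reduction of Cutkosky and Orabona (2018). We give a version whose updates are sparse.

**Lemma 12.** *Let $h_1,\dots,h_T$ have norm at most one, and let $V_t=\sum_{\tau\le t}\|h_\tau\|^2$. There is an online algorithm whose predictions satisfy, for all $v$,*
$$\sum_t\langle h_t,y_t-v\rangle\le1+O\Big(\|v\|\sqrt{1+V_T}\,\ln\big(T(2+\|v\|)\big)\Big).$$
*An update takes time $\tilde O(1+\operatorname{nnz}(h_t))$, and an entry of $y_t$ can be read in time $\tilde O(1)$.*

**Proof:** Let $\theta_t=\sum_{\tau\le t}h_\tau$ and $\hat y_t=-\theta_{t-1}/\max\{\|\theta_{t-1}\|,\sqrt{1+V_{t-1}}\}$. This is dual averaging on the unit ball. Its regret (see McMahan, 2017) is at most
$$\tfrac12\sqrt{1+V_T}+\sum_t\frac{\|h_t\|^2}{2\sqrt{1+V_{t-1}}}\le\tfrac32\sqrt{1+V_T}.$$

Let $a_t=\langle h_t,\hat y_t\rangle$ and $L=\lceil\log_2(2T+2)\rceil$. For $\nu\in\{2^{-1},\dots,2^{-L}\}$ put $Z_t^\nu=L^{-1}\prod_{\tau\le t}(1-\nu a_\tau)$, and predict $y_t=\hat y_t\sum_\nu\nu Z^\nu_{t-1}$. Then $\sum_t\langle h_t,y_t\rangle=1-\sum_\nu Z_T^\nu$, and $\ln(LZ_T^\nu)\ge-\nu\sum_ta_t-\nu^2V_T$. Using $x\ln(LZ)-Z\le x\ln(1+Lx)$ with $x=\|v\|/\nu$, we obtain
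$$\sum_t\big(\langle h_t,y_t\rangle-\|v\|a_t\big)\le1+\|v\|\nu V_T+\frac{\|v\|}\nu\ln\Big(1+\frac{L\|v\|}\nu\Big).$$
Choose $\nu$ with $\nu\sqrt{1+V_T}\in(1/4,1/2]$, and add $\|v\|$ times the regret of $\hat y_t$.

The vector $y_t$ is a scalar multiple of $\theta_{t-1}$. It therefore suffices to maintain $\theta_t$, $\|\theta_t\|^2$, $V_t$ and the $Z_t^\nu$. ∎

> **Algorithm 2: Sampled dictionaries at several scales**
>
> Input: $\delta\in(0,1)$. Let $\delta'=\delta/(4+2\log_2T)$, $q=\max\{3,\lceil\ln((d+T)/\delta')\rceil\}$ and $b=\lambda_0=qK$, where $K$ corresponds to $\epsilon^2=1/(4T)$. For each $\lambda\in\mathcal S(\lambda_0,T)$ keep a ladder and a learner from Lemma 12. On round $t$:
>
> 1. For each $\lambda$, write $z_t=z_t'+z_t''$, where $z_t'$ keeps the coordinates with $(G_{t-1})_{ii}\ge\lambda$. Represent $z_t'$ by the ladder, and add $z_t''$ to the coefficients of the unit vectors. Call the result $F_t$, and let $\tilde F_{t,e}=F_{t,e}/\sqrt{c(e)}$.
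> 2. Predict the sum over $\lambda$ of $p_t^\lambda=\langle\tilde F_t,y_t\rangle$.
> 3. For each $\lambda$, send $h_t=\gamma_t\tilde F_t$ to the learner and perform the ladder's random insertion of $z_t'$. Update the diagonal of $G_t$.

Each learner has one coordinate for every unit vector and one for every round. The latter is used only if that round creates an atom.

**Theorem 13.** *For adversarial 2-sparse examples, Algorithm 2 uses amortized time $\tilde O(1)$ per round and $\tilde O(d)$ words of memory. With probability at least $1-\delta$, simultaneously for all $u\in\mathbb R^d$ and all $H=(I+G)^a$ with $a\in[0,1]$,*
$$R_T(u)=\tilde O\Big(1+\ln(2+\|u\|)\sqrt{u^\top Hu\,\big(1+\operatorname{tr}GH^{-1}\big)}\Big).$$

**Proof:** Each ladder has $J=O(b\log T)$ routers, so the time and memory follow from Lemmas 9, 10 and 12. By a union bound, we may assume that Lemma 11 holds for every ladder. Define $d_\lambda$ and $u_\lambda$ from $\Gamma=G$, and fix $\lambda$.

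We first bound the vectors $h_t$. If $\omega_t$ is the cost of $z_t'$, then
$$\|h_t\|^2\le2\gamma_t^2\omega_t+2\gamma_t^2\|z_t''\|^2/\lambda\le(2K+2)/\lambda\le1.$$
By the definition of $z''_t$,
$$\sum_t\gamma_t^2(z''_{t,i})^2\le\min\{G_{ii},\lambda+1\}\le2\min\{G_{ii},\lambda\}.\tag{8}$$
Lemma 3 then gives $\sum_t\gamma_t^2\|z_t''\|^2/\lambda\le6d_\lambda$. It also shows that the $z_t'$ use at most $3d_\lambda$ coordinates, so $N_{\rm ins}\le3J\kappa d_\lambda$. Every $c_j$ is at least one, so Lemmas 10 and 11 yield
$$V_T=\sum_t\|h_t\|^2=\tilde O(1+d_\lambda).$$

We next bound the comparator. Let $v_e=\sqrt{c(e)}\langle\phi_e,u_\lambda\rangle$ for the final atoms, and let $v$ be zero elsewhere. Then $\langle\tilde F_t,v\rangle=\langle z_t,u_\lambda\rangle$ on every round, and $\|v\|=\|u_\lambda\|_S$. By Lemma 3 and Eq. (8),
$$\sum_t\gamma_t^2z_t'z_t'^\top\preceq2G+2\sum_t\gamma_t^2z_t''z_t''^\top\preceq2G+8\lambda I.$$
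Hence $\|v\|^2\le9e^2\|u_\lambda\|^2_{G+\lambda I}$.

Lemma 12 holds for all $v$ at once, so it applies to this choice. With Eq. (3) it gives
$$R_T(u)=\tilde O\Big(1+\ln(2+\|u\|)\sum_\lambda\|u_\lambda\|_{G+\lambda I}\sqrt{1+d_\lambda}\Big).$$
Whenever $u_\lambda\ne0$, Lemma 2 gives $\lambda^{1-a}(1+d_\lambda)\le\lambda_0+4\operatorname{tr}GH^{-1}$. Cauchy–Schwarz over the $O(\log T)$ scales and the first claim of Lemma 2 complete the proof. ∎

With $a=1/2$ this is Eq. (1) at the best stepsize in hindsight, up to logarithms and the additive constants shown. With $a=1$, and up to the same factors, it is the second-order bound $\sqrt{d\,(\|u\|^2+\sum_t\langle g_t,u\rangle^2)}$.

## 5 Lowering the Regret for Curved Losses

Suppose now that the losses are 1-Lipschitz on $[-B,B]$ and that, for some $\alpha\in(0,1]$ and all $p,v\in[-B,B]$,
$$\ell_t(v)\ge\ell_t(p)+\ell_t'(p)(v-p)+\frac\alpha2\,\ell_t'(p)^2(v-p)^2.\tag{9}$$
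This is the condition used by the Online Newton Step. It holds for the logistic loss with $\alpha=e^{-B}/4$. It holds for $(p-y)^2/(4B)$, $|y|\le B$, with $\alpha=\min\{1,1/(2B)\}$.

The new step is to start each atom at the prediction made when it was sampled. The expected price of a new atom is then paid by the curvature term in Eq. (9).

> **Algorithm 3: A recentered dictionary**
>
> Input: $B$, $\alpha$, $D\ge1$. Keep one ladder with $b=1$ and $\lambda=D^{-2}$. Keep a value $y_e$ for each atom, initially zero for the unit vectors. On round $t$:
>
> 1. Obtain $F_t$ from the ladder. Let $\hat p_t=\sum_eF_{t,e}y_e$, predict its projection $p_t$ on $[-B,B]$, and let $\gamma_t=\ell_t'(p_t)$.
> 2. If $\pi_t<1$ and $\gamma_t(\hat p_t-p_t)\ge0$, set $y_e\leftarrow y_e-\gamma_tF_{t,e}/(\alpha c(e))$ for all $e$.
> 3. Perform the ladder's random insertion. A new atom receives the value $p_t$.

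**Theorem 14.** *For adversarial 2-sparse examples and losses satisfying Eq. (9), Algorithm 3 uses amortized time $\tilde O(1)$ per round and $\tilde O(d)$ words of memory. For every fixed $u$ such that $\|u\|\le D$ and, almost surely, $|\langle z_t,u\rangle|\le B$ for all $t$,*
$$\mathbb ER_T(u)=\tilde O\big(d\,(B+1/\alpha)\big).$$

**Proof:** Let $v_t=\langle z_t,u\rangle$ and $\Psi=\frac\alpha2\sum_ec(e)(y_e-\langle\phi_e,u\rangle)^2$. Initially $\Psi\le1/2$. The update in Step 2, when it is made, changes $\Psi$ by
$$-\gamma_t(\hat p_t-v_t)+\gamma_t^2\omega_t/(2\alpha).$$
Step 3 increases $\Psi$, in conditional expectation, by at most $\frac\alpha2\gamma_t^2(p_t-v_t)^2$, because $\pi_tc_j\le\gamma_t^2$. By Eq. (9), the regret of the round plus this increase is at most $\gamma_t(p_t-v_t)$.

We bound the regret of the round plus the total expected change in $\Psi$ in three cases.

* If the update is made, then $\gamma_t(p_t-v_t)\le\gamma_t(\hat p_t-v_t)$. By Lemma 10 the total is at most $\frac K{2\alpha}(\pi_t+1/T)$.
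* If $\gamma_t(\hat p_t-p_t)<0$, then $p_t$ is the endpoint of $[-B,B]$ that minimizes $p\mapsto\gamma_tp$. The total is at most zero.
* If $\pi_t=1$, the total is at most $2B=2B\pi_t$.

Summing over rounds and using $\Psi\ge0$ gives
$$\mathbb ER_T(u)\le\frac12+\frac K{2\alpha}+\Big(2B+\frac K{2\alpha}\Big)\mathbb E\sum_t\pi_t.$$
Finally, $\mathbb E\sum_t\pi_t=\mathbb EN_{\rm ins}\le J\kappa d$ and $J=O(\log(TD))$. The time and memory follow from Lemmas 9 and 10. ∎

When the examples and losses are fixed in advance, $u$ may be the best admissible comparator in hindsight.

## 6 Conclusions

We showed that full-matrix regret bounds for sparse linear prediction can be attained, up to logarithmic factors, in amortized time polylogarithmic in the dimension. For stochastic examples with entries bounded away from zero, the square root in AdaGrad's bound leaves enough room for delayed, accelerated solves. For adversarial two-sparse examples, a sampled dictionary gives AdaGrad's bound for the actual gradients and, for curved losses, the regret of the Online Newton Step.

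This is a partial answer to the question of Duchi et al. The main case left open is that of adversarial examples with three or more non-zero entries. Cancellation then enlarges the support, and the proof of Lemma 9 breaks down. It is also open whether Theorem 7 holds with $G$ in place of $T\Sigma$, and whether Theorem 13 can be achieved with an explicit weight vector. We have not treated constraints or composite regularizers. Our logarithmic factors are large, and we make no claim about practical performance.
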